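\documentclass[11pt, onecolumn]{IEEEtran}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}
\allowdisplaybreaks

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}
\def\D{{\mathcal D}}
\def\W{{\mathcal W}}
\def\P{{\mathcal P}}
\def\N{{\mathcal N}}
\def\sK{{\mathsf K}}
\def\sM{{\mathsf M}}
\def\sR{{\mathsf R}}
\def\sL{{\mathsf L}}
\def\sB{{\mathsf B}}
\def\sE{{\mathsf E}}
\def\sQ{{\mathsf Q}}
\def\tv{{\mathsf{TV}}}
\def\kl{{\mathsf{KL}}}
\def\dd{\mathrm{d}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Exact Contraction Rates of $f$-Divergences along Cascades and Their Applications to Privacy}
\author{Claude}
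\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast a cascade of noisy channels with arbitrary relays forgets its input. Asoodeh, Diaz, and Calmon gave a two-point formula for the contraction coefficient $\eta_\gamma$ of one channel under $\sE_\gamma$-divergence, and bounded a cascade by the product of these coefficients. We replace the product by the exact worst-case value. For amplitude-constrained Gaussian channels and $\gamma>1$, this value decays triply exponentially in the number of hops. Our main result is a two-point formula that covers every $f$-divergence and every channel: the worst-case contraction rate per hop equals $\max\{\eta_1^{p(f)},\eta_\infty\}$. Here $\eta_1$ is Dobrushin's coefficient, $\eta_\infty=\lim_{\gamma\to\infty}\eta_\gamma$, and $p(f)\in[1,\infty]$ measures the flatness of $f$ at $1$. As consequences, we find all cases in which $\eta_f$ equals Dobrushin's coefficient, and the exact order of the capacity of a long line network of discrete channels with vanishing zero-error capacity. In the privacy setting, we construct one $(\eps,\delta)$-locally private mechanism that is extremal under serial composition for all lengths and all $f$-divergences. We also obtain the exact worst-case privacy guarantee of noisy online algorithms with updates of bounded range.
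\end{abstract}

\section{Introduction}
This paper concerns Markov chains
\begin{equation}\label{eq:chain}
X_1\to Y_1\to X_2\to\dots\to X_n\to Y_n
\end{equation}
in which two kinds of kernels alternate:
\begin{enumerate}
\item the \emph{channels} $P_{Y_k|X_k}=\sK_k:\D_k\to\P(\W_k)$, which are given;
\item the \emph{relays} $P_{X_{k+1}|Y_k}=\sR_k:\W_k\to\P(\D_{k+1})$, which are arbitrary.
\end{enumerate}
We call the end-to-end kernel $\sM=\sK_1\sR_1\sK_2\cdots\sR_{n-1}\sK_n$ a \emph{cascade} of $\sK_1,\dots,\sK_n$. The guiding example is the amplitude-constrained Gaussian chain
\begin{equation}\label{eq:gauss}
\sK_k(\cdot|x)=\N(x,\sigma_k^2\mathbf I_d),\qquad \D_k=\{x\in\R^d:\|x\|^2\le dA\},
\end{equation}
which models noisy iterative algorithms. We ask how much of the divergence between two input distributions can be carried to the end of the chain by the best choice of relays.

Throughout, $f:(0,\infty)\to\R$ is convex and not affine, with $f(1)=0$, and $D_f$ is the associated $f$-divergence. The \emph{contraction coefficient} of a kernel $\sK$ is
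\begin{equation*}
\eta_f(\sK)\coloneqq\sup_{\mu,\nu:\,0<D_f(\mu\|\nu)<\infty}\frac{D_f(\mu\sK\|\nu\sK)}{D_f(\mu\|\nu)}.
\end{equation*}
For $\gamma\ge1$, the choice $f(t)=(t-\gamma)^+$ gives the $\sE_\gamma$-divergence
\begin{equation*}
\sE_\gamma(\mu\|\nu)=\sup_{S}\,[\mu(S)-\gamma\nu(S)],
\end{equation*}
whose contraction coefficient we denote by $\eta_\gamma$. The case $\gamma=1$ is total variation distance. The main theorem of Asoodeh, Diaz, and Calmon \cite[Theorem~2]{ADC} extends Dobrushin's formula \cite{Dobrushin} to all $\gamma\ge1$:
\begin{equation}\label{eq:twopoint}
\eta_\gamma(\sK)=\sup_{x,x'}\sE_\gamma(\sK(\cdot|x)\|\sK(\cdot|x')).
\end{equation}
For the channels \eqref{eq:gauss}, this gives $\eta_\gamma(\sK_k)=\theta_\gamma(r_k)$ \cite[Proposition~1]{ADC}, where $r_k\coloneqq\mathrm{dia}(\D_k)/\sigma_k=2\sqrt{dA}/\sigma_k$,
\begin{equation*}
\theta_\gamma(r)\coloneqq\sQ\Big(\frac{\log\gamma}{r}-\frac r2\Big)-\gamma\,\sQ\Big(\frac{\log\gamma}{r}+\frac r2\Big),
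\end{equation*}
and $\sQ$ is the standard Gaussian tail function. Multiplying the coefficients yields the bound of \cite[Theorem~1]{ADC},
\begin{equation}\label{eq:linear}
\sE_\gamma(\mu\sM\|\nu\sM)\le\sE_\gamma(\mu\|\nu)\prod_{k=1}^n\theta_\gamma(r_k).
\end{equation}

Formula \eqref{eq:twopoint} is exact for one hop and one family of divergences. We look for its counterpart for many hops and all divergences. Let
\begin{equation*}
\eta_f^{(n)}(\sK)\coloneqq\sup\{\eta_f(\sM):\sM\text{ is a cascade of $n$ copies of }\sK\},
\qquad
\eta_\infty(\sK)\coloneqq\lim_{\gamma\to\infty}\eta_\gamma(\sK),
\end{equation*}
and define $\eta_\gamma^{(n)}$ accordingly. Our main result (Theorem~\ref{thm:rate}) states that, for every $f$ and every $\sK$,
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\eta_f^{(n)}(\sK)^{1/n}=\max\big\{\eta_1(\sK)^{p(f)},\ \eta_\infty(\sK)\big\}.
\end{equation}
The index $p(f)$ equals $1$ for total variation, $2$ for the KL, $\chi^2$, and squared Hellinger divergences, and $\infty$ for $\sE_\gamma$ with $\gamma>1$. The true rate therefore depends on the channel only through the two ends of the curve $\gamma\mapsto\eta_\gamma(\sK)$, both of which are given by \eqref{eq:twopoint}.

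The Gaussian channels \eqref{eq:gauss} have $\eta_\infty=0$, so \eqref{eq:main} shows that $\sE_\gamma$ decays faster than any exponential when $\gamma>1$. For this chain we can give the complete answer.

\begin{theorem}\label{thm:gauss}
Let $\gamma\ge1$ and $t\in(0,1]$, and define
\begin{equation}\label{eq:orders}
\gamma_1\coloneqq1+\frac{\gamma-1}{t},\qquad\gamma_{k+1}\coloneqq1+\frac{\gamma_k-1}{\theta_{\gamma_k}(r_k)}.
\end{equation}
If $\sM$ is a cascade of the channels \eqref{eq:gauss} and $\sE_\gamma(\mu\|\nu)\le t$, then
\begin{equation}\label{eq:gaussexact}
\sE_\gamma(\mu\sM\|\nu\sM)\le t_n\coloneqq t\prod_{k=1}^n\theta_{\gamma_k}(r_k).
\end{equation}
For all values of the parameters, equality holds for some inputs and relays. Moreover, if $\gamma>1$ and $r_k=r$ for all $k$, then there is a constant $c=c(\gamma,t,r)>0$ such that, as $n\to\infty$,
\begin{equation}\label{eq:triple}
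t_n=\exp\Big(-(2r^2+o(1))\,e^{c\,2^n}\Big).
\end{equation}
\end{theorem}

For $\gamma=1$ the bounds \eqref{eq:linear} and \eqref{eq:gaussexact} agree. For $\gamma>1$ they separate after a few hops, as the following rounded values for $\gamma=r=2$ and $t=1$ show.
\begin{center}
\begin{tabular}{c|cccc}
$n$&$2$&$4$&$6$&$8$\\\hline
bound \eqref{eq:linear}&$0.32$&$0.10$&$0.033$&$0.010$\\
exact value \eqref{eq:gaussexact}&$0.29$&$0.035$&$1.1\times10^{-4}$&$4\times10^{-26}$
\end{tabular}
\end{center}

\subsection{Main Contributions}
\noindent\textbf{Contraction along cascades:} Theorem~\ref{thm:cascade} computes the worst-case output $\sE_\gamma$-divergence of a cascade of arbitrary channels, at every level of the input divergence. Theorem~\ref{thm:rate} establishes \eqref{eq:main}, with no smoothness assumption on $f$ and no positivity or finiteness assumption on $\sK$. Its main ingredient is Proposition~\ref{prop:mixture}, which bounds $\eta_f(\sK)$ by an average of the coefficients $\eta_\gamma(\sK)$ with weights that do not depend on the channel or its inputs. Theorem~\ref{thm:family} extends the rate formula to restricted relays and to Markov chains without relays. Theorem~\ref{thm:order} determines $\eta_f^{(n)}$ up to constant factors for the usual smooth divergences, provided the two terms in \eqref{eq:main} differ.

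\noindent\textbf{Local differential privacy:} Theorem~\ref{thm:ldp} identifies, for every $f$, the largest contraction coefficient of $n$ mechanisms in series that are each $(\eps,\delta)$-locally differentially private (LDP). For KL divergence the answer is a closed formula, and its rate changes form at $\delta=(e^\eps-1)^2/4$.

\noindent\textbf{Central differential privacy:} Corollary~\ref{cor:online} replaces the guarantee of \cite[Theorem~5]{ADC} for noisy online algorithms by the best one that can be stated in terms of the same sensitivities, diameters, and noise levels. For fixed $\eps>0$, the number of further iterations needed to reach a target $\delta$ drops from order $\log(1/\delta)$ to $\log_2\log\log(1/\delta)+O(1)$.

\subsection{Additional Related Work}
The closest earlier result is the non-linear one-step inequality of Balle et al.\ \cite{Balle}, recalled as Lemma~\ref{lem:balle} below. Zamanlooy et al.\ \cite{ZADC} and Nuradha, George, and Hirche \cite{NGH1,NGH2} developed it into bounds on the input-output curve of $\sE_\gamma$ for private channels and their compositions, with tightness results for particular private channels. The upper bound in Theorem~\ref{thm:cascade} is an iteration of this known inequality, in the manner of the Dobrushin curves of Polyanskiy and Wu \cite{PW}. What that theorem adds is the converse for every sequence of channels. For Gaussian iterations, the recent analyses of Daeijavad and Asoodeh \cite{DA1,DA2} iterate linear coefficients, and \cite[Remark~2]{DA1} suggests that a non-linear analysis might be sharper. As noted in \cite{NGH2}, the finite-alphabet case of \eqref{eq:twopoint} goes back to \cite{CKZ}.

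For general $f$, the standard estimates are $\eta_f^{(n)}\le\eta_f^n\le\eta_1^n$ \cite{CKZ,PW}. Ordentlich and Polyanskiy \cite{OP} proved that $\eta_f$ is determined by binary-input subchannels, and we use their result in Section~\ref{sec:ldp}. The square in \eqref{eq:main} is familiar when likelihood ratios are bounded, since the output KL divergence is then at most a constant times the squared input total variation \cite{DJW}. Contraction rates under smooth $f$-divergences have been studied for a fixed finite ergodic chain by Makur and Zheng \cite{MZ}, and for primitive quantum channels in \cite{TTG}. In those settings the term $\eta_\infty$ plays no role.

Niesen, Fragouli, and Tuninetti \cite{NFT} showed that the capacity of a line network with fixed block length tends to a zero-error rate. For a fixed relay used at every hop, they proved exponential convergence, with bounds in terms of eigenvalues. Corollary~\ref{cor:line} gives the exact order after optimizing over relays, in the case where the limit is zero.

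For one $\eps$-LDP mechanism, the sharp KL coefficient $\tanh^2(\eps/2)$ is due to Asoodeh and Zhang \cite{AZ}. Bounds on $f$-divergences for $\delta>0$ appear in \cite{ADC,NGH2}. Our extremal mechanism adds a counter to the leaky randomized response of Kairouz, Oh, and Viswanath \cite{KOV}.

\subsection{Paper Organization}
Section~\ref{sec:cascade} contains the results for general channels. Section~\ref{sec:ldp} treats serial composition under LDP, and Section~\ref{sec:online} treats online algorithms. The longer proofs are collected in the Appendix.

\subsection{Notation}
Alphabets are Borel subsets of Euclidean spaces with at least two points, and all sets and maps are measurable. We write $\P(\D)$ for the set of probability measures on $\D$ and $\Delta_x$ for the point mass at $x$. Kernels act on measures from the right, so that $\sK\sK'$ applies $\sK$ first. The Jordan decomposition of a signed measure is $\phi=\phi^+-\phi^-$. If $\mu$ and $\nu$ have densities $y$ and $z$ with respect to a common measure, then $D_f(\mu\|\nu)=\int zf(y/z)$, where the integrand is extended to $yz=0$ by the usual limits. We write $a\asymp b$ if $a/b$ stays between two positive constants. Logarithms are natural unless a base is shown. We set $a^\infty=0$ for $0\le a<1$ and $1^\infty=0^0=1$. Orders $\gamma<1$ reduce to orders $\gamma>1$ by the reciprocity relation in \cite{ADC}, so we take $\gamma\ge1$.

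\section{Contraction Coefficients of Cascades}\label{sec:cascade}

In this section we first solve the cascade problem for $\sE_\gamma$-divergence and then pass to general $f$. By \eqref{eq:twopoint}, the map $\gamma\mapsto\eta_\gamma(\sK)$ is convex and non-increasing. For $t\in(0,1]$, define
\begin{equation*}
F_\gamma^{\sK}(t)\coloneqq t\,\eta_{1+(\gamma-1)/t}(\sK),
\end{equation*}
and let $F^{\sK}_\gamma(0)\coloneqq0$. This function is non-decreasing and satisfies
\begin{equation}\label{eq:Fsandwich}
\eta_\infty(\sK)\,t\le F_\gamma^{\sK}(t)\le\eta_\gamma(\sK)\,t.
\end{equation}

\begin{lemma}[{\cite[Theorem~1]{Balle}}; see also {\cite[Lemma~1]{NGH1}}]\label{lem:balle}
For every $\gamma\ge1$ and all $\mu,\nu$, we have $\sE_\gamma(\mu\sK\|\nu\sK)\le F_\gamma^{\sK}(\sE_\gamma(\mu\|\nu))$.
\end{lemma}

The next theorem shows that suitable relays make this inequality tight at all hops simultaneously.

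\begin{theorem}\label{thm:cascade}
Let $\sK_1,\dots,\sK_n$ be Markov kernels, $\gamma\ge1$, and $t\in[0,1]$. Then
\begin{equation}\label{eq:cascade}
\sup_{\sM}\ \sup_{\mu,\nu:\,\sE_\gamma(\mu\|\nu)\le t}\sE_\gamma(\mu\sM\|\nu\sM)=F_\gamma^{\sK_n}\circ\dots\circ F_\gamma^{\sK_1}(t),
\end{equation}
where $\sM$ ranges over the cascades of $\sK_1,\dots,\sK_n$. Deterministic relays with two output values suffice. The supremum is attained if the one in \eqref{eq:twopoint} is attained for each $\sK_k$ at every order.
\end{theorem}

Appendix~\ref{app:cascade} contains the proof, and Appendix~\ref{app:gauss} derives Theorem~\ref{thm:gauss} from it. Taking $t=1$ and using \eqref{eq:twopoint}, we see that $\eta_\gamma^{(n)}(\sK)$ is the $n$-th iterate of $F_\gamma^{\sK}$ at $1$. In particular, \eqref{eq:Fsandwich} gives
\begin{equation}\label{eq:ends}
\eta_1^{(n)}(\sK)=\eta_1(\sK)^n,\qquad\lim_{\gamma\to\infty}\eta_\gamma^{(n)}(\sK)=\eta_\infty(\sK)^n.
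\end{equation}

\subsection{A Two-Point Formula for All $f$-Divergences}

The divergence enters our formula through the function
\begin{equation*}
g_f(u)\coloneqq f(1+u)+(1+u)f\Big(\frac1{1+u}\Big),\qquad u\ge0,
\end{equation*}
which is continuous, convex, and non-decreasing, with $g_f(0)=0$; see \eqref{eq:grep} below.

\begin{definition}\label{def:index}
A number $q\ge1$ is \emph{admissible} for $f$ if there is $C\ge1$ such that
\begin{equation}\label{eq:admissible}
g_f(wu)\le Cw^q g_f(u)\qquad\text{for all }w,u\in(0,1].
\end{equation}
The \emph{index} $p(f)\in[1,\infty]$ is the supremum of the admissible numbers.
\end{definition}

This is a lower Matuszewska index \cite{BGT}. The number $1$ is admissible by convexity, and every $q\in[1,p(f))$ is admissible. If $g_f(u)\asymp u^p$ on $(0,1]$, then $p(f)=p$ and $p$ itself is admissible. This applies with $p=1$ when $f$ has a corner at $1$, with $p=2$ when $f''(1)$ exists and is positive, and with any $p\ge1$ to $f(t)=|t-1|^p$. If $f$ is affine near $1$, then $p(f)=\infty$.

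\begin{theorem}\label{thm:rate}
For every Markov kernel $\sK$ and every $f$,
\begin{equation*}
\lim_{n\to\infty}\eta_f^{(n)}(\sK)^{1/n}=\inf_{n\ge1}\eta_f^{(n)}(\sK)^{1/n}=\max\big\{\eta_1(\sK)^{p(f)},\ \eta_\infty(\sK)\big\}.
\end{equation*}
\end{theorem}

The proof is in Appendix~\ref{app:rate}. The two terms correspond to two ways of relaying. In the first, each relay forwards a hard decision. Total variation then decays as $\eta_1^n$, and $D_f$ behaves like its $p(f)$-th power. In the second, each relay forwards an alarm only when it sees an output that is almost impossible under one of two inputs. The alarm survives with probability $\eta_\infty^n$. The theorem says that no other scheme has a better rate than both of these.

The upper bound rests on the following inequality, which is proved in Appendix~\ref{app:mixture}. In contrast with \cite[Corollary~1]{ADC}, its weights do not involve the input distributions.

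\begin{proposition}\label{prop:mixture}
Suppose that \eqref{eq:admissible} holds with $q>1$, and let $v_0\coloneqq(2^qC)^{-1/(q-1)}$, so that $v_0<1/2$. Then every Markov kernel $\sK$ satisfies
\begin{equation*}
\eta_f(\sK)\le\int_0^{v_0}\eta_{1+v}(\sK)\,\frac{(q-1)v^{q-2}}{v_0^{q-1}}\,\dd v.
\end{equation*}
\end{proposition}

These two results also have a consequence for a single hop: they decide when the classical inequality $\eta_f\le\eta_1$ \cite{CKZ} is strict.

\begin{corollary}\label{cor:equality}
Every Markov kernel satisfies $\eta_f(\sK)\ge\max\{\eta_1(\sK)^{p(f)},\eta_\infty(\sK)\}$. Furthermore, $\eta_f(\sK)=\eta_1(\sK)$ if and only if $p(f)=1$ or $\eta_\infty(\sK)=\eta_1(\sK)$.
\end{corollary}

\begin{proof}
The inequality is the term $n=1$ of the infimum in Theorem~\ref{thm:rate}, and it gives the ``if'' part. If $\eta_\infty<\eta_1$, then convexity and monotonicity imply $\eta_\gamma<\eta_1$ for every $\gamma>1$. If in addition $p(f)>1$, then Proposition~\ref{prop:mixture} gives $\eta_f<\eta_1$, because its weight is a probability density.
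\end{proof}

\subsection{Restricted Relays}

The rate formula persists when the relays are not free. Let $\mathcal K$ be a nonempty family of kernels from an alphabet to itself, and put
\begin{equation*}
h_n(f)\coloneqq\sup_{\sK_1,\dots,\sK_n\in\mathcal K}\eta_f(\sK_1\cdots\sK_n).
\end{equation*}
Define $h_n(\gamma)$ in the same way, and let $h_n(\infty)\coloneqq\lim_{\gamma\to\infty}h_n(\gamma)$. These sequences are submultiplicative in $n$. By Fekete's lemma, the $n$-th roots of $h_n(f)$, $h_n(1)$, and $h_n(\infty)$ converge to their infima, which we call $\lambda_f$, $\lambda_1$, and $\lambda_\infty$.

\begin{theorem}\label{thm:family}
For every family $\mathcal K$ and every $f$, we have $\lambda_f=\max\{\lambda_1^{p(f)},\lambda_\infty\}$.
\end{theorem}

This theorem is also proved in Appendix~\ref{app:rate}. Thus two numbers determine the contraction rate of a family under all $f$-divergences. A family with one element covers time-homogeneous Markov chains, reversible or not.

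\subsection{Exact Order of Decay}

For the usual divergences we can go beyond the rate and remove the subexponential uncertainty.

\begin{theorem}\label{thm:order}
Suppose that $g_f(u)\asymp u^p$ on $(0,1]$ for some $p\in(1,\infty)$. Then, with constants that do not depend on $n$,
\begin{equation*}
\eta_f^{(n)}(\sK)\asymp
\begin{cases}
\eta_1(\sK)^{pn}&\text{if }\eta_1(\sK)^p>\eta_\infty(\sK),\\
\eta_2^{(n)}(\sK)&\text{if }\eta_1(\sK)^p<\eta_\infty(\sK),
\end{cases}
\end{equation*}
where $\eta_2^{(n)}(\sK)$ is the $n$-th iterate of $F_2^{\sK}$ at $1$.
\end{theorem}

See Appendix~\ref{app:order} for the proof. When $\eta_1^p=\eta_\infty$, an extra factor $n$ can appear, as Example~\ref{ex:critical} will show.

\begin{example}
For the Gaussian chain \eqref{eq:gauss} with $r_k=r$, we have $\eta_\infty=0$. Hence $\eta_\kl^{(n)}\asymp(1-2\sQ(r/2))^{2n}$. The exponent is twice that of the bound obtained from Dobrushin's coefficient in \cite[Section~1.2]{PW}.
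\end{example}

Now let $\sK:\D\to\P(\W)$ have finite alphabets, and let $\Gamma\ge2$ be at least as large as every ratio of two positive entries of $\sK$. Then
\begin{equation*}
\eta_\infty(\sK)=\eta_\Gamma(\sK)=\max_{x,x'}\sum_{y:\,\sK(y|x')=0}\sK(y|x).
\end{equation*}
Let $C_n(\sK)$ be the supremum of $I(X_1;Y_n)$ over the input distribution and the relays in \eqref{eq:chain}, when all channels equal $\sK$. This is the capacity of the line network with symbol-by-symbol relays. Relays of block length $N$ are covered by taking $\sK^{\otimes N}$ as the channel.

\begin{corollary}\label{cor:line}
If $\eta_1(\sK)>0$ and $\rho\coloneqq\max\{\eta_1(\sK)^2,\eta_\infty(\sK)\}$, then for every $n\ge1$,
\begin{equation*}
\frac14\rho^n\le C_n(\sK)\le\frac{|\W|(\Gamma-1)}{\eta_1(\sK)}\,\rho^n.
\end{equation*}
\end{corollary}

The proof, in Appendix~\ref{app:line}, includes the case $\eta_1^2=\eta_\infty$. Note that $\rho<1$ exactly when the zero-error capacity of $\sK$ is zero. We do not address the speed of convergence to a positive limit.

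\section{Serial Composition of LDP Mechanisms}\label{sec:ldp}

In this section we solve the cascade problem exactly for the class of locally private channels. Fix $\eps\ge0$ and $\delta\in[0,1]$. A kernel is $(\eps,\delta)$-LDP if $\sK(S|x)\le e^\eps\sK(S|x')+\delta$ for all $x,x'$, and $S$. This property survives post-processing, so relays can be absorbed into the mechanisms. For a product of $n$ such mechanisms, the estimate of \cite[Section~III]{ADC} gives $\eta_f\le(1-(1-\delta)e^{-\eps})^n$. Put
\begin{equation*}
\tau\coloneqq\tanh(\eps/2),\qquad a\coloneqq\delta+(1-\delta)\tau.
\end{equation*}

\begin{definition}
Let $\sL$ be the following kernel on $\{-1,1\}\times\{0,1,2,\dots\}$. On input $(s,k)$, it outputs $(s,k+1)$ with probability $\delta$; we call this a \emph{leak}. Otherwise it outputs $(s',0)$, where $s'=s$ with probability $(1+\tau)/2$ and $s'=-s$ with probability $(1-\tau)/2$.
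\end{definition}

Since $(1+\tau)/(1-\tau)=e^\eps$, the kernel $\sL$ is a mixture that gives weight $1-\delta$ to an $(\eps,0)$-LDP kernel. Hence it is $(\eps,\delta)$-LDP. Its second coordinate counts consecutive leaks, and so tells the receiver how reliable the sign is.

\begin{theorem}\label{thm:ldp}
If $\sK_1,\dots,\sK_n$ are composable $(\eps,\delta)$-LDP mechanisms, then for every $f$,
\begin{equation*}
\eta_f(\sK_1\cdots\sK_n)\le\eta_f(\sL^n).
\end{equation*}
In particular, the largest KL contraction coefficient of such a product is
\begin{equation}\label{eq:ldpkl}
\eta_\kl(\sL^n)=\delta^n+(1-\delta)\tau^2\sum_{k=0}^{n-1}\delta^k a^{2(n-1-k)}.
\end{equation}
\end{theorem}

We prove this in Appendix~\ref{app:ldp}. The relays in Theorem~\ref{thm:cascade} depend on $\gamma$. The role of the counter is to let one cascade attain \eqref{eq:cascade}, with $t=1$, for all $\gamma$ at once.

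For $n=1$, the value \eqref{eq:ldpkl} is $\delta+(1-\delta)\tau^2$. This case can also be obtained by combining \cite{KOV} and \cite{OP}, and for $\delta=0$ it is the result of \cite{AZ}. If $\eps>0$ and $0<\delta<1$, the one-step value is strictly larger than the true rate $\max\{a^2,\delta\}$. So even the sharp one-step coefficient loses an exponential factor under composition.

\begin{example}\label{ex:critical}
Let $0<\delta<1$. Since $a^2-\delta=(1-\delta)(\tau^2-\delta(1-\tau)^2)$, the rate in \eqref{eq:ldpkl} is $a^2$ for $\delta<(e^\eps-1)^2/4$ and $\delta$ for $\delta>(e^\eps-1)^2/4$. At the threshold, $\eta^{(n)}_\kl(\sL)\asymp n\delta^n$. On the other hand, \eqref{eq:envelope} below gives $\eta_1(\sL)^2=\eta_\infty(\sL)=\delta$ and $\eta_2^{(n)}(\sL)\asymp\delta^n$. Thus neither estimate of Theorem~\ref{thm:order} extends to the boundary case.
\end{example}

\section{Differential Privacy of Online Algorithms}\label{sec:online}

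We now return to the application that motivated \cite{ADC}. Let $\W\subset\R^d$ be closed and convex, with projection $\Pi_\W$. An online algorithm iterates
\begin{equation*}
W_{k+1}=\Pi_\W\big(\Psi_k(W_k)+\sigma_kZ_k\big),\qquad k=1,\dots,n,
\end{equation*}
with independent $Z_k\sim\N(0,\mathbf I_d)$, and releases only $W_{n+1}$. Two runs are \emph{neighbors at index $i$} if they have the same initial distribution and the same update maps, except that $\Psi_i$ is replaced by $\Psi_i'$. The algorithm is $(\eps,\delta)$-differentially private (DP) at index $i$ if the output distributions of any two such runs have $\sE_{e^\eps}$-divergence at most $\delta$.

\begin{corollary}\label{cor:online}
Let $\psi,D_{i+1},\dots,D_n>0$. Suppose that neighboring runs satisfy $\sup_w\|\Psi_i(w)-\Psi_i'(w)\|\le\psi$, and that $\mathrm{dia}(\Psi_k(\W))\le D_k$ for $k>i$. Put $r_i=\psi/\sigma_i$ and $r_k=D_k/\sigma_k$ for $k>i$. Then the algorithm is $(\eps,\delta)$-DP at index $i$ with
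\begin{equation*}
\delta=\prod_{k=i}^n\theta_{\gamma_k}(r_k),\qquad\text{where }\gamma_i=e^\eps\text{ and }\gamma_{k+1}=1+\frac{\gamma_k-1}{\theta_{\gamma_k}(r_k)}.
\end{equation*}
No smaller $\delta$ is valid for all algorithms that satisfy these assumptions.
\end{corollary}

\begin{proof}
The two runs have the same distribution of $W_i$. By joint convexity and data processing, their divergence after step $i$ is at most $\theta_{e^\eps}(r_i)$. By \eqref{eq:twopoint}, each later step is a kernel with $\eta_\gamma\le\theta_\gamma(r_k)$ for all $\gamma\ge1$. Iterating Lemma~\ref{lem:balle} gives the bound. For equality, take $\W=\R^d$, let $\Psi_i$ and $\Psi_i'$ be constants at distance $\psi$, and let each later $\Psi_k$ be the relay of Theorem~\ref{thm:cascade}, with two values at distance $D_k$.
\end{proof}

The guarantee of \cite[Theorem~5]{ADC} is the same product with every $\gamma_k$ replaced by $e^\eps$. If $\eps>0$ and $r_k\le r$, then by \eqref{eq:triple} a target $\delta$ is reached once $n-i\ge\log_2\log\log(1/\delta)+O(1)$, where the constant depends only on $\eps$ and $r$. The extremal update maps are discontinuous, so we do not claim optimality within the class of smooth gradient steps.

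\begin{remark}
For projected Langevin Monte Carlo with a smooth potential, \cite[Theorem~3]{DA2} provides dimension-free constants $\ell$ and $r$ such that the transition kernel satisfies $\eta_\gamma(\sK^\ell)\le\theta_\gamma(r)$ for all $\gamma\ge1$. The mixing-time bound derived there for accuracy $\delta$ is proportional to $\log(1/\delta)$. For $\gamma>1$, Lemma~\ref{lem:balle} and \eqref{eq:triple} bound the $\sE_\gamma$-mixing time by $\ell\,(\log_2\log\log(1/\delta)+O(1))$ as $\delta\to0$, with a constant that depends only on $\gamma$ and $r$.
\end{remark}

{\small
\begin{thebibliography}{99}
\bibitem{ADC} S.~Asoodeh, M.~Diaz, and F.~P. Calmon, ``Contraction of $\sE_\gamma$-divergence and its applications to privacy,'' arXiv:2012.11035, 2020.
\bibitem{Dobrushin} R.~L. Dobrushin, ``Central limit theorem for nonstationary Markov chains. I,'' \emph{Theory Probab. Appl.}, vol.~1, 1956.
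\bibitem{Balle} B.~Balle, G.~Barthe, M.~Gaboardi, and J.~Geumlek, ``Privacy amplification by mixing and diffusion mechanisms,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{ZADC} B.~Zamanlooy, S.~Asoodeh, M.~Diaz, and F.~P. Calmon, ``$\sE_\gamma$-mixing time,'' in \emph{Proc. IEEE ISIT}, 2024.
\bibitem{NGH1} T.~Nuradha, I.~George, and C.~Hirche, ``Non-linear strong data-processing for quantum hockey-stick divergences,'' arXiv:2512.16778, 2025.
\bibitem{NGH2} T.~Nuradha, I.~George, and C.~Hirche, ``Information contraction under $(\eps,\delta)$-differentially private mechanisms,'' arXiv:2601.16845, 2026.
\bibitem{PW} Y.~Polyanskiy and Y.~Wu, ``Dissipation of information in channels with input constraints,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, 2016; arXiv:1405.3629.
\bibitem{DA1} A.~Daeijavad and S.~Asoodeh, ``Local and global contraction principles for MCMC mixing,'' arXiv:2606.03033, 2026.
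\bibitem{DA2} A.~Daeijavad and S.~Asoodeh, ``Exponentially sharp mixing bounds for non-convex projected Langevin Monte Carlo,'' arXiv:2612.19641, 2026.
\bibitem{CKZ} J.~E. Cohen, J.~H.~B. Kemperman, and G.~Zb\u{a}ganu, \emph{Comparisons of Stochastic Matrices}. Birkh\"auser, 1998.
\bibitem{OP} O.~Ordentlich and Y.~Polyanskiy, ``Strong data processing constant is achieved by binary inputs,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022.
\bibitem{DJW} J.~C. Duchi, M.~I. Jordan, and M.~J. Wainwright, ``Local privacy and statistical minimax rates,'' in \emph{Proc. IEEE FOCS}, 2013.
\bibitem{MZ} A.~Makur and L.~Zheng, ``Linear bounds between contraction coefficients for $f$-divergences,'' arXiv:1510.01844, 2015.
\bibitem{TTG} M.~S. Tan, M.~Tomamichel, and I.~George, ``Tight contraction rates for primitive channels under quantum $f$-divergences,'' arXiv:2605.06452, 2026.
\bibitem{NFT} U.~Niesen, C.~Fragouli, and D.~Tuninetti, ``On capacity of line networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, 2007.
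\bibitem{AZ} S.~Asoodeh and H.~Zhang, ``Contraction of locally differentially private mechanisms,'' \emph{IEEE J. Sel. Areas Inf. Theory}, 2024.
\bibitem{KOV} P.~Kairouz, S.~Oh, and P.~Viswanath, ``The composition theorem for differential privacy,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, 2017.
\bibitem{BGT} N.~H. Bingham, C.~M. Goldie, and J.~L. Teugels, \emph{Regular Variation}. Cambridge University Press, 1987.
\bibitem{LV} F.~Liese and I.~Vajda, ``On divergences and informations in statistics and information theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, 2006.
\bibitem{AG} R.~Ahlswede and P.~G\'acs, ``Spreading of sets in product spaces and hypercontraction of the Markov operator,'' \emph{Ann. Probab.}, vol.~4, 1976.
\end{thebibliography}
}

\appendix

\subsection{Proof of Theorem~\ref{thm:cascade}}\label{app:cascade}

By \eqref{eq:twopoint}, for every $t\in[0,1]$,
\begin{equation}\label{eq:Fsup}
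F_\gamma^{\sK}(t)=\sup_{x\ne x'}\ \sup_S\big[t\,\sK(S|x)-(t+\gamma-1)\sK(S|x')\big].
\end{equation}
This is a supremum of affine functions of $t$ with slopes in $[-1,1]$, so $F_\gamma^{\sK}$ is $1$-Lipschitz.

If $\sE_\gamma(\mu\|\nu)=s$, then the positive and negative parts of $\phi=\mu-\gamma\nu$ have masses $s$ and $s+\gamma-1$. Hence
\begin{equation*}
\phi\sK(S)\le s\sup_x\sK(S|x)-(s+\gamma-1)\inf_{x'}\sK(S|x')\le F_\gamma^{\sK}(s),
\end{equation*}
which is Lemma~\ref{lem:balle}. Relays do not increase $\sE_\gamma$, and each $F_\gamma^{\sK_k}$ is non-decreasing. This gives ``$\le$'' in \eqref{eq:cascade}.

For the converse, put $t_0=t$ and $t_k=F_\gamma^{\sK_k}(t_{k-1})$, and fix $\xi>0$. Suppose that the inputs of $\sK_k$ can be arranged to satisfy
\begin{equation}\label{eq:twoatoms}
\mu-\gamma\nu=s\Delta_x-(s+\gamma-1)\Delta_{x'}
\end{equation}
for a given $s$ and any $x\neq x'$ of our choice. Then, by \eqref{eq:Fsup}, some choice makes the divergence at the output of $\sK_k$ at least $F_\gamma^{\sK_k}(s)-\xi$.

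For $k=1$, the pair $\mu=t\Delta_x+(1-t)\Delta_{x'}$, $\nu=\Delta_{x'}$ satisfies \eqref{eq:twoatoms} with $s=t$, and $\sE_\gamma(\mu\|\nu)=t$. For $k>1$, let $P$ and $Q$ be the outputs of $\sK_{k-1}$, let $s=\sE_\gamma(P\|Q)$, and let $S$ be the positive set in a Hahn decomposition of $P-\gamma Q$. Let the relay send $S$ to $x$ and its complement to $x'$. The measure $P-\gamma Q$ gives mass $s$ to $S$ and mass $1-\gamma-s$ to the complement, so the images of $P$ and $Q$ satisfy \eqref{eq:twoatoms}.

By induction and the Lipschitz property, the divergence at the output of $\sK_k$ is at least $t_k-k\xi$. Letting $\xi\to0$ proves \eqref{eq:cascade}. If the suprema in \eqref{eq:twopoint} are attained, we may take $\xi=0$.

\subsection{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

The supremum in \eqref{eq:twopoint} for $\sK_k$ equals $\theta_\gamma(r_k)>0$ and is attained at antipodal points of $\D_k$. With $t_k$ as in Appendix~\ref{app:cascade}, set $\gamma_k=1+(\gamma-1)/t_{k-1}$. Then $t_k=t_{k-1}\theta_{\gamma_k}(r_k)$, and the $\gamma_k$ satisfy \eqref{eq:orders}. Theorem~\ref{thm:cascade} now gives \eqref{eq:gaussexact} and its attainment. The two-valued relays preserve $\sE_\gamma$, so nothing changes if a last relay is appended to the chain, as in \cite{ADC}.

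Let $\gamma>1$ and $r_k=r$. Since $t_k\le\theta_1(r)^k\to0$, the numbers $\eps_k\coloneqq\log\gamma_k$ tend to infinity. Let $\varphi$ be the standard Gaussian density and $z=\eps/r-r/2$. Using $e^\eps\varphi(y+r)=\varphi(y)e^{-r(y-z)}$, we obtain
\begin{equation*}
\theta_{e^\eps}(r)=\varphi(z)\int_0^\infty e^{-zw-w^2/2}(1-e^{-rw})\,\dd w=(1+o(1))\frac{r\varphi(z)}{z^2}\qquad(\eps\to\infty),
\end{equation*}
where the last step follows from the substitution $w=w'/z$ and dominated convergence. Thus $-\log\theta_{e^\eps}(r)=\eps^2/(2r^2)+O(\eps)$, and \eqref{eq:orders} gives
\begin{equation*}
\eps_{k+1}=\frac{\eps_k^2}{2r^2}+O(\eps_k).
\end{equation*}
Consequently $\ell_k\coloneqq\log(\eps_k/(2r^2))$ satisfies $\ell_{k+1}=2\ell_k+\xi_k$ with $\xi_k\to0$. The limit $c'=\lim_k2^{-k}\ell_k$ therefore exists, and
\begin{equation*}
|\ell_k-c'2^k|=\Big|\sum_{j\ge k}2^{k-j-1}\xi_j\Big|\le\sup_{j\ge k}|\xi_j|\to0.
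\end{equation*}
Since $\ell_k\to\infty$, we must have $c'>0$. Finally, $\log(1/t_n)=\eps_{n+1}+O(1)$, which proves \eqref{eq:triple} with $c=2c'$.

\subsection{Proof of Proposition~\ref{prop:mixture}}\label{app:mixture}

We first recall the integral representation of $D_f$ \cite{CKZ,LV} in a form that needs no smoothness. Let $f''$ be the second derivative of $f$ in the sense of measures. Subtracting $f'_-(1)(t-1)$ from $f$ changes neither $D_f$ nor $g_f$, so we may assume that
\begin{equation}\label{eq:taylor}
f(t)=\int_{[1,\infty)}(t-\gamma)^+f''(\dd\gamma)+\int_{(0,1)}(\gamma-t)^+f''(\dd\gamma).
\end{equation}
Let $m_+$ be the image of $f''$ on $[1,\infty)$ under $\gamma\mapsto\gamma-1$. Let $m_-$ be the image of $\gamma f''(\dd\gamma)$ on $(0,1)$ under $\gamma\mapsto1/\gamma-1$. Put $m=m_++m_-$, a measure on $[0,\infty)$. Then \eqref{eq:taylor} and Tonelli's theorem give
\begin{align}
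D_f(\mu\|\nu)&=\int\sE_{1+s}(\mu\|\nu)\,m_+(\dd s)+\int\sE_{1+s}(\nu\|\mu)\,m_-(\dd s),\label{eq:rep}\\
g_f(u)&=\int(u-s)^+m(\dd s).\label{eq:grep}
\end{align}
If $T=\tv(\mu,\nu)$, then both integrands in \eqref{eq:rep} lie between $(T-s)^+$ and $T$. In particular,
\begin{equation}\label{eq:pinsker}
D_f(\mu\|\nu)\ge g_f(\tv(\mu,\nu)).
\end{equation}

Now fix $\mu,\nu$ with $D\coloneqq D_f(\mu\|\nu)\in(0,\infty)$, so that $T>0$. By Lemma~\ref{lem:balle} and the monotonicity of $\eta_\gamma$,
\begin{equation*}
\sE_{1+s}(\mu\sK\|\nu\sK)\le\eta_{1+s/T}(\sK)\,\sE_{1+s}(\mu\|\nu),
\end{equation*}
and likewise with $\mu$ and $\nu$ exchanged. Let $V$ be a random variable such that $TV$ has the distribution
\begin{equation*}
\frac1D\big[\sE_{1+s}(\mu\|\nu)\,m_+(\dd s)+\sE_{1+s}(\nu\|\mu)\,m_-(\dd s)\big].
\end{equation*}
Then \eqref{eq:rep} yields $D_f(\mu\sK\|\nu\sK)\le D\,\E[\eta_{1+V}(\sK)]$. For $0<v\le v_0$, we use \eqref{eq:grep}, \eqref{eq:admissible}, and \eqref{eq:pinsker} in turn to get
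\begin{equation*}
\Pr(V\le v)\le\frac{T\,m([0,vT])}{D}\le\frac{g_f(2vT)}{vD}\le\frac{C(2v)^qg_f(T)}{vD}\le\Big(\frac v{v_0}\Big)^{q-1}.
\end{equation*}
So $V$ is stochastically larger than a random variable on $[0,v_0]$ with distribution function $(v/v_0)^{q-1}$. Since $v\mapsto\eta_{1+v}(\sK)$ is non-increasing, the proposition follows.

\subsection{Proof of Theorems~\ref{thm:rate} and~\ref{thm:family}}\label{app:rate}

We need one lemma for each direction. In the first, the coefficient of an empty product is understood to be $1$.

\begin{lemma}\label{lem:upper}
Let $\sM=\sM_1\cdots\sM_n$, where $\eta_1(\sM_j)\le a$ for all $j$ and $a\in(0,1]$. Let $\Gamma\ge2$, and partition $(0,\Gamma-1]$ into the intervals
\begin{equation*}
I_j=\big((\Gamma-1)a^j,(\Gamma-1)a^{j-1}\big]\quad(1\le j<n),\qquad I_n=\big(0,(\Gamma-1)a^{n-1}\big].
\end{equation*}
Then
\begin{equation}\label{eq:split}
\eta_{1+v}(\sM)\le a^j\,\eta_\Gamma(\sM_{j+1}\cdots\sM_n)\qquad\text{for }v\in I_j.
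\end{equation}
If $q>1$ is admissible for $f$, then there is a constant $C'=C'(f,q,a,\Gamma)$ such that
\begin{equation}\label{eq:convolution}
\eta_f(\sM)\le C'\sum_{j=1}^na^{qj}\,\eta_\Gamma(\sM_{j+1}\cdots\sM_n).
\end{equation}
\end{lemma}

\begin{proof}
Any two outputs of $\sM_1\cdots\sM_j$ have $\sE_{1+v}\le\tv\le a^j$. This proves \eqref{eq:split} for $j=n$. For $j<n$, Lemma~\ref{lem:balle} and \eqref{eq:twopoint} give
\begin{equation*}
\eta_{1+v}(\sM)\le a^j\,\eta_{1+v/a^j}(\sM_{j+1}\cdots\sM_n),
\end{equation*}
and $1+v/a^j\ge\Gamma$ on $I_j$. To obtain \eqref{eq:convolution}, insert \eqref{eq:split} in Proposition~\ref{prop:mixture}, and use $v_0\le\Gamma-1$ together with
\begin{equation*}
\int_{I_j}(q-1)v^{q-2}\,\dd v\le\Big(\frac{\Gamma-1}{a}\Big)^{q-1}a^{(q-1)j}.\qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{lem:lower}
Given a nonempty set of kernels, let $H_f$ and $H_\gamma$ be the suprema of $\eta_f$ and $\eta_\gamma$ over the set, and let $H_\infty=\lim_{\gamma\to\infty}H_\gamma$. Then
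\begin{align}
g_f(H_1u/3)&\le H_f\,g_f(u)\qquad\text{for all }u\in(0,1],\label{eq:low1}\\
g_f(1/4)\,H_2&\le H_f\,g_f(1),\label{eq:low2}\\
H_\infty&\le H_f.\label{eq:low3}
\end{align}
\end{lemma}

\begin{proof}
Let $\sM$ belong to the set and let $x\ne x'$. For $u\in(0,1]$, take
\begin{equation*}
\mu=\frac{(1+u)\Delta_x+\Delta_{x'}}{2+u},\qquad\nu=\frac{\Delta_x+(1+u)\Delta_{x'}}{2+u}.
\end{equation*}
Then $D_f(\mu\|\nu)=D_f(\nu\|\mu)=g_f(u)/(2+u)$, and
\begin{equation*}
\tv(\mu\sM,\nu\sM)=\frac{u}{2+u}\tv(\sM(\cdot|x),\sM(\cdot|x')).
\end{equation*}
Apply \eqref{eq:pinsker} to the outputs and take the supremum over $\sM,x,x'$. Since $g_f$ is continuous and non-decreasing, \eqref{eq:low1} follows.

Now take $u=1$. For an event $S$, let $b=\sM(S|x)-2\sM(S|x')$, and suppose that $b\ge0$. A direct calculation gives $\mu\sM(S)-\frac54\nu\sM(S)=b/4$. Hence $\sE_{1+s}(\mu\sM\|\nu\sM)\ge b/4$ for $s\le1/4$. By \eqref{eq:rep} and \eqref{eq:grep},
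\begin{equation*}
\frac23H_f\,g_f(1)\ge D_f(\mu\sM\|\nu\sM)+D_f(\nu\sM\|\mu\sM)\ge\frac b4\,m([0,1/4])\ge b\,g_f(1/4).
\end{equation*}
This proves \eqref{eq:low2}.

For \eqref{eq:low3}, assume that $H_\infty>0$. For each integer $j\ge1$, choose a kernel $\sM_j$ in the set, points $x_j\ne x_j'$, and an event $S_j$ such that $\alpha_j=\sM_j(S_j|x_j)$ and $\beta_j=\sM_j(S_j|x_j')$ satisfy $\alpha_j-j\beta_j\ge H_\infty-1/j$. Then $\beta_j\to0$, and along a subsequence $\alpha_j\to\alpha\ge H_\infty$.

Write $d_f(y\|z)$ for the $f$-divergence between Bernoulli distributions with means $y,z\in(0,1)$. It is continuous on $(0,1)^2$. Use inputs that put mass $y$, respectively $z$, on $x_j$ and the rest on $x_j'$, and keep only the indicator of $S_j$ at the output. In the limit we obtain
\begin{equation}\label{eq:zchannel}
d_f(\alpha y\|\alpha z)\le H_f\,d_f(y\|z).
\end{equation}
For fixed $c>0$ with $c\ne1$,
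\begin{equation*}
\lim_{z\downarrow0}\frac{d_f(cz\|z)}{z}=\kappa(c)\coloneqq
\begin{cases}
f(c)-(c-1)f'_-(1)&\text{if }c>1,\\
f(c)-(c-1)f'_+(1)&\text{if }c<1.
\end{cases}
\end{equation*}
We have $\kappa\ge0$. If $\kappa$ vanished identically, then $f'_-(1)=f'_+(1)$ and $f$ would be affine. So we can choose $c$ with $\kappa(c)>0$. Setting $y=cz$ in \eqref{eq:zchannel}, dividing by $z$, and letting $z\downarrow0$ gives $\alpha\le H_f$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:family}]
Write $p=p(f)$. We begin with the upper bound. If $p=1$, it follows from $\eta_f\le\eta_1$, which is a consequence of \eqref{eq:rep}. Otherwise fix $q\in(1,p)$, $\Gamma\ge2$, and an integer $\ell\ge1$. Put $a=h_\ell(1)$ and $b=h_\ell(\Gamma)$. If $a=0$, then $\lambda_f=0$ and we are done. If $a>0$, apply \eqref{eq:convolution} to $n$ blocks of $\ell$ kernels each:
\begin{equation*}
h_{n\ell}(f)\le C'\sum_{j=1}^na^{qj}b^{n-j}\le C'n\max\{a^q,b\}^n.
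\end{equation*}
Hence $\lambda_f^\ell\le\max\{h_\ell(1)^q,h_\ell(\Gamma)\}$. Letting $\Gamma\to\infty$, then $\ell\to\infty$, and then $q\uparrow p$ gives $\lambda_f\le\max\{\lambda_1^p,\lambda_\infty\}$.

We turn to the lower bound. By \eqref{eq:low3}, $\lambda_f\ge\lambda_\infty$, so it remains to show that $\lambda_f\ge\lambda_1^p$. If $\lambda_1=1$, then $h_n(1)=1$ for every $n$. Since $P(S)-Q(S)\ge1-\xi$ implies $P(S)-\gamma Q(S)\ge1-\gamma\xi$, we then have $\lambda_\infty=1$, and so $\lambda_f=1$. The only other case that needs proof is $0<\lambda_1<1$ and $p<\infty$.

Suppose in this case that $\lambda_f<\lambda_1^p$, and choose $q>p$ with $\lambda_f<\lambda_1^q$. There is $C\ge1$ such that $h_n(f)\le C\lambda_1^{qn}$ for all $n$. Since $h_n(1)\ge\lambda_1^n$, inequality \eqref{eq:low1} gives
\begin{equation*}
g_f(\lambda_1^nu/3)\le C\lambda_1^{qn}g_f(u)\qquad\text{for all }n\ge1,\ u\in(0,1].
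\end{equation*}
Given $w\in(0,\lambda_1/3]$, choose $n\ge1$ with $\lambda_1^{n+1}<3w\le\lambda_1^n$. By monotonicity,
\begin{equation*}
g_f(wu)\le C(3/\lambda_1)^qw^qg_f(u).
\end{equation*}
The same inequality holds for $w\in(\lambda_1/3,1]$, because the factor on the right is then at least $1$. Thus $q$ is admissible, which contradicts $q>p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $\sK:\D\to\P(\W)$, and let $\mathcal K$ consist of all kernels $\sK\sR$ with $\sR:\W\to\P(\D)$. By data processing,
\begin{equation*}
\eta_f^{(n+1)}(\sK)\le h_n(f)\le\eta_f^{(n)}(\sK)
\end{equation*}
for every $f$. Together with \eqref{eq:ends}, this shows that $\lambda_1=\eta_1(\sK)$, $\lambda_\infty=\eta_\infty(\sK)$, and $\lambda_f=\lim_n\eta_f^{(n)}(\sK)^{1/n}$. Now apply Theorem~\ref{thm:family}. The limit equals the infimum because $\eta_f^{(n)}(\sK)$ is submultiplicative in $n$.
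\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}\label{app:order}

Write $a=\eta_1(\sK)$, $b=\eta_\infty(\sK)$, and $e_n=\eta_2^{(n)}(\sK)$, with $e_0=1$. If $a\in\{0,1\}$, then $b=a$. So the assumption $a^p\ne b$ forces $0<a<1$.

Theorem~\ref{thm:rate} gives $\eta_f^{(n)}\ge a^{pn}$, and \eqref{eq:low2} gives $\eta_f^{(n)}\ge e_n\,g_f(1/4)/g_f(1)$. These are the two lower bounds. Since $p$ is admissible, \eqref{eq:convolution} with $\Gamma=2$ yields
\begin{equation*}
\eta_f^{(n)}(\sK)\le C'\sum_{j=1}^na^{pj}e_{n-j}.
\end{equation*}
Theorem~\ref{thm:rate}, applied to $\sE_2$, shows that $e_k^{1/k}\to b$. If $b<a^p$, then $\sum_ke_ka^{-pk}<\infty$, and the sum above is $O(a^{pn})$. If $b>a^p$, we use $e_n\ge b^je_{n-j}$, which follows from \eqref{eq:Fsandwich}. The sum is then at most $e_n\sum_{j\ge1}(a^p/b)^j=O(e_n)$.

\subsection{Proof of Corollary~\ref{cor:line}}\label{app:line}

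Write $a=\eta_1(\sK)$ and $b=\eta_\infty(\sK)=\eta_\Gamma(\sK)$, and let $\sM$ be a cascade of length $n$. For $y\in\W$, let $\alpha_y$ and $\beta_y$ be the maximum and minimum of $x\mapsto\sM(y|x)$, and let $\pi_y=\E[\sM(y|X_1)]$. Bounding KL divergence by $\chi^2$-divergence, we get
\begin{align*}
I(X_1;Y_n)&\le\sum_{y:\pi_y>0}\frac{\operatorname{Var}(\sM(y|X_1))}{\pi_y}\le\sum_{y:\pi_y>0}\frac{(\alpha_y-\pi_y)(\pi_y-\beta_y)}{\pi_y}\\
&\le\sum_y\big(\sqrt{\alpha_y}-\sqrt{\beta_y}\big)^2=\sum_y\sup_{\gamma\ge1}\Big(1-\frac1\gamma\Big)(\alpha_y-\gamma\beta_y)\\
&\le|\W|\sup_{v>0}\,\min\{v,1\}\,\eta_{1+v}(\sM).
\end{align*}
For $v>\Gamma-1$, we have $\eta_{1+v}(\sM)\le b^n$. For $v\in I_j$, \eqref{eq:split} gives
\begin{equation*}
v\,\eta_{1+v}(\sM)\le(\Gamma-1)a^{2j-1}b^{n-j}\le\frac{\Gamma-1}{a}\rho^n.
\end{equation*}
This proves the upper bound.

For the lower bound, let $X_1$ be uniform on $\{x,x'\}$, and put $P=\sM(\cdot|x)$ and $Q=\sM(\cdot|x')$. Pinsker's inequality, applied to the posterior distribution of $X_1$, gives
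\begin{equation*}
I(X_1;Y_n)\ge\frac14\sum_{y:P(y)+Q(y)>0}\frac{(P(y)-Q(y))^2}{P(y)+Q(y)}\ge\frac14\max\Big\{2\,\tv(P,Q)^2,\ \sum_{y:Q(y)=0}P(y)\Big\},
\end{equation*}
where the first term in the maximum comes from the Cauchy--Schwarz inequality. By Theorem~\ref{thm:cascade}, we can make $\tv(P,Q)=a^n$. Alternatively, choose $x,x'$ such that $S=\{y:\sK(y|x')=0\}$ has $\sK(S|x)=b$, and let every relay send $S$ to $x$ and its complement to $x'$. Then $P(S)=b^n$ and $Q(S)=0$. The better of the two choices gives $C_n(\sK)\ge\rho^n/4$.

\subsection{Proof of Theorem~\ref{thm:ldp}}\label{app:ldp}

The following lemma combines Blackwell's comparison of binary experiments with the theorem of Ordentlich and Polyanskiy \cite{OP}. We include a proof that covers our alphabets.

\begin{lemma}\label{lem:compare}
Let $\sB$ be a kernel with two inputs and output distributions $B_+$ and $B_-$. If
\begin{equation*}
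\eta_\gamma(\sM)\le\min\{\sE_\gamma(B_+\|B_-),\sE_\gamma(B_-\|B_+)\}\qquad\text{for all }\gamma\ge1,
\end{equation*}
then $\eta_f(\sM)\le\eta_f(\sB)$ for every $f$.
\end{lemma}

\begin{proof}
Write $\|\phi^+\|$ for the mass of $\phi^+$. We first observe that, for all $x,x'$ and all real $\alpha,\beta$,
\begin{equation}\label{eq:blackwell}
\|(\alpha\sM(\cdot|x)+\beta\sM(\cdot|x'))^+\|\le\|(\alpha B_++\beta B_-)^+\|.
\end{equation}
If $\alpha\beta\ge0$, the two sides are equal. Otherwise the claim follows from the hypothesis by scaling, since $\|(P-cQ)^+\|$ equals $\sE_c(P\|Q)$ for $c\ge1$ and $1-c+c\,\sE_{1/c}(Q\|P)$ for $0<c<1$.

Extend $D_f$ and $\sE_\gamma$ by homogeneity to pairs of finite measures of equal mass, and take $f\ge0$ as in \eqref{eq:taylor}. Let $\mu,\nu$ have densities $y,z$, with $0<D_f(\mu\|\nu)<\infty$, and let $T=\tv(\mu,\nu)$. Draw $X\sim(\mu-\nu)^+/T$ and $X'\sim(\mu-\nu)^-/T$ independently, and define the random measures
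\begin{equation*}
\tilde\mu=\sum_{x\in\{X,X'\}}\frac{T\,y(x)}{|y(x)-z(x)|}\Delta_x,\qquad
\tilde\nu=\sum_{x\in\{X,X'\}}\frac{T\,z(x)}{|y(x)-z(x)|}\Delta_x.
\end{equation*}
They have equal mass, because $\tilde\mu-\tilde\nu=T(\Delta_X-\Delta_{X'})$. If $\mu_0$ is the restriction of $\mu$ to $\{y=z\}$, then
\begin{equation*}
\mu=\mu_0+\E[\tilde\mu],\qquad\nu=\mu_0+\E[\tilde\nu],\qquad D_f(\mu\|\nu)=\E[D_f(\tilde\mu\|\tilde\nu)].
\end{equation*}
Identify $X$ and $X'$ with the two inputs of $\sB$. For $\gamma\ge1$ and any event $S$, \eqref{eq:blackwell} gives
\begin{equation*}
\mu\sM(S)-\gamma\nu\sM(S)\le\E[\tilde\mu\sM(S)-\gamma\tilde\nu\sM(S)]\le\E[\sE_\gamma(\tilde\mu\sB\|\tilde\nu\sB)].
\end{equation*}
The same holds with $\mu$ and $\nu$ exchanged. Taking suprema over $S$ and integrating as in \eqref{eq:rep}, we conclude that
\begin{equation*}
D_f(\mu\sM\|\nu\sM)\le\E[D_f(\tilde\mu\sB\|\tilde\nu\sB)]\le\eta_f(\sB)\,D_f(\mu\|\nu).\qedhere
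\end{equation*}
\end{proof}

We now prove the theorem. By \cite[Proposition~2]{NGH2}, every $(\eps,\delta)$-LDP kernel satisfies
\begin{equation*}
\eta_\gamma(\sK)\le\max\Big\{a-\frac{(\gamma-1)(1-a)}2,\ \delta\Big\}\qquad\text{for all }\gamma\ge1.
\end{equation*}
Fix $\gamma\ge1$ and let $G(t)=at-(\gamma-1)(1-a)/2$. Then $F_\gamma^{\sK}(t)\le\max\{G(t),\delta t\}$. Both $G$ and $t\mapsto\delta t$ are non-decreasing on $\R$, so the $n$-th iterate of their maximum is the maximum over all $2^n$ compositions of the two maps. Moreover $G(\delta t)\le\delta G(t)$, so a composition does not decrease when all multiplications by $\delta$ are performed last. The $j$-th iterate of $G$ at $1$ is $a^j-(\gamma-1)(1-a^j)/2$. Hence Theorem~\ref{thm:cascade} gives
\begin{equation}\label{eq:envelope}
\eta_\gamma(\sK_1\cdots\sK_n)\le\max_{0\le k\le n}\delta^k\Big[\frac{1+a^{n-k}}2-\gamma\,\frac{1-a^{n-k}}2\Big].
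\end{equation}

Let $\sB$ be the restriction of $\sL^n$ to the inputs $(1,0)$ and $(-1,0)$, with output distributions $B_+$ and $B_-$. Each step of $\sL$ multiplies the sign by a random sign of mean $a$, independently across steps. For $0\le k\le n$, the final counter is at least $k$ exactly when the last $k$ steps are leaks. Thus the event $S_k$ that the final sign is $1$ and the counter is at least $k$ has
\begin{equation*}
B_\pm(S_k)=\delta^k\,\frac{1\pm a^{n-k}}2.
\end{equation*}
So $\sE_\gamma(B_+\|B_-)$ is at least the right-hand side of \eqref{eq:envelope}, and by symmetry so is $\sE_\gamma(B_-\|B_+)$. In particular, $\sL^n$ attains \eqref{eq:envelope} for every $\gamma$. Lemma~\ref{lem:compare} now yields
\begin{equation*}
\eta_f(\sK_1\cdots\sK_n)\le\eta_f(\sB)\le\eta_f(\sL^n).
\end{equation*}
Taking every $\sK_k$ equal to $\sL$ also shows that $\eta_f(\sB)=\eta_f(\sL^n)$.

It remains to compute $\eta_\kl(\sB)$. The final counter is independent of the input. Given that it equals $k$, the sign passes through a binary symmetric channel with crossover probability $(1-\beta_k)/2$. The probability $w_k$ of the value $k$ and the bias $\beta_k$ are
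\begin{equation*}
w_n=\delta^n,\quad\beta_n=1,\qquad\text{and}\qquad w_k=(1-\delta)\delta^k,\quad\beta_k=\tau a^{n-1-k}\quad(0\le k<n).
\end{equation*}
The output KL divergence of $\sB$ is the average, with weights $w_k$, of the output divergences of these channels. Their KL contraction coefficients are $\beta_k^2$ \cite{AG}, so $\eta_\kl(\sB)\le\sum_kw_k\beta_k^2$. Conversely, let $\nu$ be uniform and let the sign have mean $u$ under $\mu$. As $u\to0$, the input divergence is $u^2/2+o(u^2)$ and the output divergence is $\sum_kw_k\beta_k^2u^2/2+o(u^2)$. Hence $\eta_\kl(\sB)=\sum_kw_k\beta_k^2$, which is \eqref{eq:ldpkl}.

\end{document}
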